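\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Pu}{\Pi_h^{\boldsymbol u}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Error estimates for thermo-poroelastic control]{Improved error estimates for optimal control of linear thermo-poroelasticity without effective storage or discrete inf-sup conditions}
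\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dG(0) finite element method with variational discretization for box-constrained control of linear thermo-poroelasticity. Lee proved the error bound $\mathcal O(h^s+\Delta t)$ assuming a positive effective storage $\sigma$, a discrete inf-sup condition, and $H^1(0,T;H^{1+s})$ regularity of the optimal state and adjoint. We assume instead $H^{1+s}$ elliptic regularity of the stationary problems, $0<s\le1$. For square integrable loads and targets and $H^{1+s}$ initial values, we bound the space-time $L^2$ errors of control, state, and adjoint by $C(h^{2s}+\Delta t)/(\sigma+h^{2s}+\Delta t)$. This doubles the spatial order for fixed $\sigma>0$. For data that are $H^1$ in time, compatible initial values, and further elliptic shift estimates, we prove the bound $\mathcal O(h^{2s}+\Delta t)$ on graded time grids for every positive semidefinite storage matrix, up to a factor $|\log h|^{1/2}$ when $s=1$. The constant is uniform over bounded storage matrices that have $\sigma=0$ or a nonpositive off-diagonal entry. Equal-order elements are allowed throughout. Examples show that neither time regularity of the targets nor grading can be omitted from the uniform estimate.
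\end{abstract}
\keywords{Thermo-poroelasticity; optimal control; degenerate storage; equal-order finite elements; variational discretization; a priori error estimates.}
\subjclass{65M15, 65M60, 49M25, 76S99}
\maketitle

\section{Introduction}
Injection of fluid or heat into a porous solid changes its pore pressure, its temperature, and its shape. Thermo-poroelasticity describes this interaction by adding an energy balance to Biot's model \cite{Biot}, and the choice of injection rates, for instance in a geothermal reservoir, leads to optimal control problems. The storage coefficients of the model can be very small. It is therefore useful to know how accurately optimal controls are computed, and whether the accuracy persists as the storage disappears.

\subsection{The thermo-poroelastic model}
We use the setting of Lee \cite{Lee}. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. The displacement $\bu$ and the pair $y=(p,\theta)$ of pressure and temperature satisfy, in $(0,T)\times\Omega$,
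\begin{equation}\label{eq:model}
\begin{aligned}
\partial_t\bigl(-\dive(\mathcal C\epsilon(\bu))+\nabla(c\cdot y)\bigr)&=\bff,\\
\partial_t(\bS y+c\dive\bu)-\bigl(\dive(\kappa_p\nabla p),\dive(\kappa_\theta\nabla\theta)\bigr)^\top&=-m .
\end{aligned}
\end{equation}
Here $m=(m_p,m_\theta)$ is the control, $\bff$ is the time derivative of the body force, $\epsilon(\bu)$ is the strain, and $c=(\alpha_p,\alpha_\theta)^\top$ has positive entries. All coefficients are constant. The tensors $\mathcal C,\kappa_p,\kappa_\theta$ are symmetric positive definite, and the storage matrix
\[
\bS=\begin{pmatrix}s_{pp}&s_{p\theta}\\ s_{p\theta}&s_{\theta\theta}\end{pmatrix}
\]
is positive semidefinite. The fields $\bu,p,\theta$ vanish on boundary parts $\Gamma_d,\Gamma_p,\Gamma_\theta$ of positive measure, and satisfy homogeneous natural conditions elsewhere. The three parts are unrelated, and $|\partial\Omega\setminus\Gamma_d|>0$. We put
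\[
e=(e_1,e_2)^\top:=(-\alpha_\theta,\alpha_p)^\top/|c|,\qquad \sigma:=e^\top\bS e\ge0 .
\]
The \emph{effective storage condition} of \cite{Lee} is $\sigma>0$. When it fails, one combination of the two diffusion equations contains no time derivative.

Discretizations of the forward problem are analyzed in \cite{ABB,Brun}. For the isothermal system, Murad and Loula \cite{ML} treated both Stokes-stable and unstable pairs, Ern and Meunier \cite{EM} gave a priori and a posteriori bounds for Euler--Galerkin schemes, and Kreuzer and Zanotti \cite{KZ} proved parameter-robust quasi-optimality of a four-field method.

\subsection{Primary contributions}
Bociu and Strikwerda \cite{BS} derived optimality conditions for poroelastic control problems. Khan, Lee, and Singh \cite{KLS} proved an $\mathcal O(h^s+\Delta t)$ error estimate, and Lee \cite[Theorems 4.5 and 4.6]{Lee} extended it to \eqref{eq:model}. The latter result requires $\sigma>0$, a discrete inf-sup condition, and an optimal state and adjoint in $H^1(0,T;H^{1+s})$. The computations in \cite{Lee} show second order in space for a smooth solution. For the isothermal problem, Lee \cite{Lee2} has since obtained first-order estimates under minimal regularity. They use inf-sup stable elements and are uniform in the Lam\'e parameter when the storage is bounded below. Vanishing storage is studied at the continuous level in \cite{Lee3} for a single pressure, where the elastic coupling keeps the problem parabolic. For the heat equation, the order $h^2+\Delta t$ is due to Meidner and Vexler \cite{MV}.

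We analyze the scheme of \cite{Lee}, with variable time steps allowed and without a discrete inf-sup condition. There are two main results. Theorem~\ref{thm:rough} assumes the elliptic regularity (R1) below, $L^2$ loads and targets, and $H^{1+s}$ initial values. It bounds the space-time $L^2$ error of control, state, and adjoint by
\[
C\,\frac{h^{2s}+\Delta t}{\sigma+h^{2s}+\Delta t}.
\]
For fixed $\sigma>0$ this doubles the spatial order of \cite{Lee}, and it needs no assumption on the unknown solution. If $\bS$ is positive definite and the regularity bounds are uniform in the Lam\'e parameter, so is the estimate for the control and the scalar fields (Corollary~\ref{cor:lambda}). Unlike \cite{Lee2}, we do not obtain such uniformity for the displacement.

Theorem~\ref{thm:uniform} removes the effective storage condition. It assumes in addition the shift estimates (R2), loads and targets that are $H^1$ in time, and initial pressure and temperature in the domain of the diffusion operator. On time grids graded toward $0$ and $T$, with $\mathcal O(1/\Delta t)$ steps, it gives the bound
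\[
C(\Lambda_hh^{2s}+\Delta t),\qquad
\Lambda_h:=\begin{cases}1,&s<1,\\ (1+|\log h|)^{1/2},&s=1,\end{cases}
\]
for every $\bS\ge0$. The constant depends on $\bS$ only through a bound for $|\bS|$ and a number $K$ such that
\begin{equation}\label{eq:K}
|\bS e|\le K\sigma .
\end{equation}
Every $\bS\ge0$ has such a $K$, because $\sigma=0$ implies $\bS e=0$. Moreover, $K=1/\min(e_1^2,e_2^2)$ serves for all matrices with $s_{p\theta}\le0$, the sign used in \cite{ABB,Brun}, since then $\sigma\ge\min(e_1^2,e_2^2)\operatorname{tr}\bS$.

Several tools are known. The elimination of the displacement follows \cite{Showalter,Lee}, and the treatment of the control follows \cite{Hinze}. Fourier and eigenfunction methods for parabolic errors are classical \cite{BB,Thomee}, as is the grading of time grids. Our substitute for the inf-sup condition is a form of Verf\"urth's argument \cite{Verfurth}. The main new steps are a quantitative comparison with the problem constrained by $c\cdot y=0$ (Lemma~\ref{lem:limit}) and a weighted time regularity estimate for the optimal control that survives the limit $\sigma\to0$ (Lemma~\ref{lem:timereg}).

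\subsection{Organization of the paper}
Section~\ref{sec:wp} treats the continuous problem for all $\bS\ge0$, and Section~\ref{sec:disc} describes the scheme. The error estimates are proved in Section~\ref{sec:err}. Section~\ref{sec:sharp} gives lower bounds for the time discretization.

\section{Well-posedness}\label{sec:wp}
\subsection{Notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, $\|\cdot\|_r$ for the $H^r(\Omega)$ norm, and $L^2X$, $L^\infty X$, $H^1X$ for Bochner spaces on $(0,T)$. Let $\bV,Q,\Psi$ be the $H^1$ spaces with zero traces on $\Gamma_d,\Gamma_p,\Gamma_\theta$. Set
\[
X=Q\times\Psi,\qquad H=L^2(\Omega)^2\subset X',\qquad Y=L^2(\Omega)^d\times H.
\]
For $y=(p,\theta)$ and $z=(q,\psi)$ let
\begin{gather*}
a_{\bu}(\bu,\bv)=(\mathcal C\epsilon(\bu),\epsilon(\bv)),\qquad b(y,\bv)=-(c\cdot y,\dive\bv),\\
a(y,z)=\langle Ay,z\rangle=(\kappa_p\nabla p,\nabla q)+(\kappa_\theta\nabla\theta,\nabla\psi).
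\end{gather*}
The spaces $\bV$ and $X$ carry the norms induced by $a_{\bu}$ and $a$.

Constants $C$ may depend on the geometry, $T$, the coefficients other than $\bS$, an upper bound for $|\bS|$, the parameters of the control problem, the regularity assumptions, and the shape regularity of the mesh. In statements about the optimal solution they also depend on the norms of the data named there. They never depend on $h$ or $\Delta t$, and any other dependence is stated.

\subsection{Well-posedness}
Define $E:L^2(\Omega)^d\to\bV$ and the elastic lift $L:H\to\bV$ by
\[
a_{\bu}(E\bff,\bv)=(\bff,\bv),\qquad a_{\bu}(Ly,\bv)=-b(y,\bv)\qquad\forall\bv\in\bV.
\]
Let $Bz=(Lz,z)\in Y$. Stars denote adjoints with respect to $L^2$ products. The effective mass form of \cite{Lee} is
\[
M(y,z)=(\bS y,z)+a_{\bu}(Ly,Lz),\qquad |z|_M^2=M(z,z).
\]
We also write $M$ for the associated operator on $H$. Since $\dive:\bV\to L^2(\Omega)$ is onto, $\|Lz\|_{\bV}$ is equivalent to $\|c\cdot z\|$. Splitting $z$ along $c$ and $e$ gives $\sqrt\sigma\,|e\cdot z|\le|\bS^{1/2}z|+C|c\cdot z|$ pointwise. Hence
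\begin{equation}\label{eq:M}
\|c\cdot z\|+\sqrt\sigma\|z\|+\|Mz\|\le C|z|_M,\qquad |z|_M\le C\|z\| .
\end{equation}

Let $(\bu_0,y_0)\in\bV\times X$ and $(\bff,m)\in L^2Y$. A weak solution of \eqref{eq:model} is a pair $(\bu,y)\in L^2\bV\times L^2X$ such that, for all $(\bv,z)\in\bV\times X$,
\begin{equation}\label{eq:weak}
\begin{aligned}
\tfrac{d}{dt}\bigl[a_{\bu}(\bu,\bv)+b(y,\bv)\bigr]&=(\bff,\bv),\\
\tfrac{d}{dt}\bigl[(\bS y,z)-b(z,\bu)\bigr]+a(y,z)&=-(m,z),
\end{aligned}
\end{equation}
and the two brackets take at $t=0$ the values given by $(\bu_0,y_0)$.

The operator $A^{-1}M$ is compact, self-adjoint, and nonnegative on $X$. Let $\varphi_j$ be an orthonormal eigenbasis of $X$, with eigenvalues $0\le\mu_j\le C$. For scalar functions $g$ put
\[
G_\mu g(t)=\int_0^t\mu^{-1}\exp\bigl(-(t-t')/\mu\bigr)g(t')\,dt'\quad(\mu>0),\qquad G_0g=g .
\]
For $g\in L^2X'$ put $g_j=\langle g,\varphi_j\rangle$ and $Gg=\sum_j(G_{\mu_j}g_j)\varphi_j$. The adjoint $G^*$ is the same operator with time reversed.

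\begin{lemma}\label{lem:wp}
For every $\bS\ge0$, the functions $\bS^{1/2}Gg$ and $LGg$ are continuous in time with values in $H$ and $\bV$, and
\begin{equation}\label{eq:stab}
\sup_t|Gg(t)|_M+\|Gg\|_{L^2X}\le2\|g\|_{L^2X'} .
\end{equation}
Problem \eqref{eq:weak} has the unique solution
\begin{equation}\label{eq:state}
\begin{gathered}
y=y_0-G(L^*\bff+m+Ay_0),\qquad \bu=\bU+Ly,\\
\bU(t):=\bu_0-Ly_0+\int_0^tE\bff\,dt'.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The function $v=G_\mu g$ solves $(\mu v)'+v=g$ with $\mu v(0)=0$. Multiplication by $v$ gives $\mu v(t)^2+\int_0^tv^2\le\int_0^tg^2$. Summing over $j$ proves \eqref{eq:stab} and uniform convergence of the series in $|\cdot|_M$, hence the continuity.

The first equation of \eqref{eq:weak} says that $\bu=\bU+Ly$. The second bracket then equals $M(y,z)+a_{\bu}(\bU,Lz)$. So the second equation becomes $(My)'+Ay=-L^*\bff-m$ with $(My)(0)=My_0$. Testing with each $\varphi_j$ shows that this is equivalent to \eqref{eq:state}.
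\end{proof}

For $\sigma>0$ this is the solution of \cite{Lee}, by uniqueness. We fix $0<s\le1$ and use two assumptions on stationary problems. In both, $g\in H$, $\bff\in L^2(\Omega)^d$, and $z\in X$ are arbitrary. The first is assumed from now on:
\begin{equation}\tag{R1}
\|A^{-1}g\|_{1+s}\le C\|g\|,\quad \|E\bff\|_{1+s}\le C\|\bff\|,\quad \|Lz\|_{1+s}\le C\|c\cdot z\|_1 .
\end{equation}
Let $A_0$ be the positive self-adjoint operator in $L^2(\Omega)$ given by the form $a(\zeta e,\zeta'e)$ on $Q\cap\Psi$. It is the diffusion operator with coefficient $e_1^2\kappa_p+e_2^2\kappa_\theta$ and Dirichlet part $\Gamma_p\cup\Gamma_\theta$. The second assumption is used only where stated:
\begin{equation}\tag{R2}
\begin{gathered}
\|A^{-1}g\|_{1+s}\le C\|g\|_{X'}^{1-s}\|g\|^s,\qquad
\|Lz\|_{1+s}\le C\|c\cdot z\|^{1-s}\|c\cdot z\|_1^s,\\
\|A_0^{-1}(e\cdot g)\|_{1+s}\le C\|g\| .
\end{gathered}
\end{equation}
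The first line of (R2) is contained in (R1) if $s=1$. For $s<1$ it follows by interpolation from the usual shift estimates, in which the right-hand sides are $\|g\|_{[X',H]_s}$ and $\|c\cdot z\|_s$. The admissible $s$ depends on the corners, edges, and boundary conditions; see \cite{Dauge,HMW}.

\subsection{Existence of optimal control and optimality conditions}
Write $\bx[m]=(\bu,y)$ for the state with control $m$, and let $\bx_C=(\bu_C,y_C)\in L^2Y$ be the target. Let $W$ multiply the three fields by weights $\alpha_{\bu,C},\alpha_{p,C},\alpha_{\theta,C}\ge0$, and let $\gamma=\operatorname{diag}(\gamma_p,\gamma_\theta)$ with $\gamma_0=\min(\gamma_p,\gamma_\theta)>0$. We minimize
\[
j(m)=\tfrac12\|W^{1/2}(\bx[m]-\bx_C)\|_{L^2Y}^2+\tfrac12\|\gamma^{1/2}m\|_{L^2H}^2
\]
over the set $\mathcal M_{ad}$ of controls with values in a bounded box $[m_{p,a},m_{p,b}]\times[m_{\theta,a},m_{\theta,b}]$. The pointwise projection onto this box is denoted by $\mathcal P$.

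Since $\bx[m]=\bx[0]-BGm$, we have $j'(m)=\gamma m+\rho[m]$, where
\begin{equation}\label{eq:adj}
\rho[m]=-G^*B^*W(\bx[m]-\bx_C)=\rho[0]+\mathcal Km,\qquad \mathcal K=G^*B^*WBG\ge0 .
\end{equation}
Thus $j$ is continuous and strongly convex. It has a unique minimizer $\bar m$, characterized by
\begin{equation}\label{eq:vi}
(\gamma\bar m+\rho[\bar m],m-\bar m)_{L^2H}\ge0\qquad\forall m\in\mathcal M_{ad},
\end{equation}
that is, $\bar m=\mathcal P(-\gamma^{-1}\rho[\bar m])$. From now on $\bx=(\bu,y)=\bx[\bar m]$ and $\rho=\rho[\bar m]$. The pair $\rho$ consists of the adjoint pressure and temperature of \cite{Lee}, and the adjoint displacement is
\[
\bw(t)=L\rho(t)+\alpha_{\bu,C}\int_t^TE(\bu-\bu_C)\,dt' .
\]

\section{Discrete formulation}\label{sec:disc}
\subsection{Spatial and temporal discretizations}
Take a shape-regular simplicial mesh of size $h\le1$ that resolves the boundary parts. Let $\bV_h\subset\bV$ and $X_h=Q_h\times\Psi_h\subset X$ be any finite-dimensional spaces that contain the continuous piecewise linear functions of $\bV$ and $X$. For $v\in H^{1+s}$ in any of $\bV$, $Q$, $\Psi$, $Q\cap\Psi$, the Scott--Zhang interpolant \cite{SZ} is a piecewise linear function in the same space with
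\begin{equation}\label{eq:SZ}
\|v-I_hv\|+h\|v-I_hv\|_1\le Ch^{1+s}\|v\|_{1+s}.
\end{equation}
Let $\Pu$ and $\Pi_h$ be the orthogonal projections of $\bV$ and $X$ onto $\bV_h$ and $X_h$. By (R1) and the Aubin--Nitsche argument,
\begin{equation}\label{eq:AN}
\|\bv-\Pu\bv\|\le Ch^s\|\bv-\Pu\bv\|_{\bV},\qquad \|z-\Pi_hz\|\le Ch^s\|z-\Pi_hz\|_X .
\end{equation}

Let $0=t_0<\dots<t_N=T$, $I_n=(t_{n-1},t_n]$, $k_n=|I_n|$, and $\Delta t=\max k_n$. We call the grid \emph{graded} if, for fixed $\beta\in(\frac12,1)$ and $C_g$,
\begin{equation}\label{eq:graded}
k_n\le C_g\,\Delta t\;t_n^\beta\,(T-t_{n-1})^\beta,\qquad 1\le n\le N .
\end{equation}
This condition is invariant under time reversal. An example is $t_n=T-t_{N-n}=\frac T2(2n/N)^3$ for $0\le n\le N/2$ with $N$ even, for which $\beta=2/3$ and $\Delta t\le3T/N$.

\subsection{Finite element approximation}
Starting from $\bu_h^0=\Pu\bu_0$ and $y_h^0=\Pi_hy_0$, the scheme determines $(\bu_h^n,y_h^n)\in\bV_h\times X_h$ by
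\begin{equation}\label{eq:scheme}
\begin{aligned}
a_{\bu}(\bu_h^n-\bu_h^{n-1},\bv)+b(y_h^n-y_h^{n-1},\bv)&=\int_{I_n}(\bff,\bv)\,dt,\\
(\bS(y_h^n-y_h^{n-1}),z)-b(z,\bu_h^n-\bu_h^{n-1})+k_na(y_h^n,z)&=-\int_{I_n}(m,z)\,dt
\end{aligned}
\end{equation}
for all $(\bv,z)\in\bV_h\times X_h$. The discrete state $\bx_h[m]=(\bu_h[m],y_h[m])$ equals $(\bu_h^n,y_h^n)$ on $I_n$.

Let $L_h=\Pu L$, and define $B_h$ and $M_h$ like $B$ and $M$, with $L_h$ in place of $L$. By orthogonality, the form $D=M-M_h$ satisfies $|z|_D^2:=D(z,z)=\|(L-L_h)z\|_{\bV}^2$. So $0\le M_h\le M$ and $0\le D\le M$. Moreover, (R1), \eqref{eq:SZ}, and \eqref{eq:AN} give
\begin{equation}\label{eq:D}
|z|_D\le Ch^s\|z\|_X,\qquad \|(L-L_h)z\|\le Ch^{2s}\|z\|_X\qquad\forall z\in X.
\end{equation}

Define $G_h$ like $G$, using an $a$-orthonormal basis of $X_h$ that diagonalizes $M_h$. Let $G_{hk}g$ be the step function with value $v^n\in X_h$ on $I_n$, where $v^0=0$ and
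\[
M_h(v^n-v^{n-1},z)+k_na(v^n,z)=\int_{I_n}\langle g,z\rangle\,dt\qquad\forall z\in X_h.
\]
Each step is uniquely solvable because $M_h\ge0$. Testing with the solution gives
\begin{equation}\label{eq:dstab}
\tn{G_hg}+\tn{G_{hk}g}\le C\|g\|_{L^2X'},\qquad
\tn v:=\|v\|_{L^2X}+\max_{1\le n\le N}|v(t_n)|_{M_h}.
\end{equation}
Summation by parts shows that $G_{hk}^*$ is the same scheme run backward in time. The elimination in Lemma~\ref{lem:wp} turns \eqref{eq:scheme} into
\begin{equation}\label{eq:dstate}
\begin{aligned}
y_h[m]&=\Pi_hy_0-G_{hk}(L_h^*\bff+m+Ay_0),\\
\bu_h^n[m]&=\Pu\bU(t_n)+L_h(y_0-\Pi_hy_0)+L_hy_h^n[m].
\end{aligned}
\end{equation}

Following \cite{Hinze,Lee}, let $m_h$ minimize over $\mathcal M_{ad}$ the functional $j_h$ obtained from $j$ by replacing $\bx[m]$ with $\bx_h[m]$. Then
\[
j_h'(m)=\gamma m+\rho_h[m],\qquad \rho_h[m]=-G_{hk}^*B_h^*W(\bx_h[m]-\bx_C),
\]
and $m_h=\mathcal P(-\gamma^{-1}\rho_h[m_h])$ is piecewise constant in time. We omit the argument $[m_h]$. The discrete adjoint displacement is
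\[
\bw_h|_{I_n}=L_h\rho_h|_{I_n}+\alpha_{\bu,C}\,\Pu\int_{t_{n-1}}^TE(\bu_h-\bu_C)\,dt .
\]

\section{A priori error analysis}\label{sec:err}
We estimate the two quantities
\begin{align*}
\Err_0&=\|\bar m-m_h\|_{L^2H}+\|\bx-\bx_h\|_{L^2Y}+\|(\bw-\bw_h,\rho-\rho_h)\|_{L^2Y},\\
\Err_1&=\|\bu-\bu_h\|_{L^2\bV}+\max_{1\le n\le N}\|\bu(t_n)-\bu_h^n\|_{\bV}+\tn{y-y_h}.
\end{align*}
The main task is to bound $G-G_{hk}$. We treat $G-G_h$ by Fourier transformation in time and $G_h-G_{hk}$ by diagonalization.

\subsection{Analysis of the auxiliary forward equation}
Complexify the spaces and extend the forms bilinearly. For $\xi\in\mathbb R$ put $\tau=1+|\xi|$ and
\begin{align*}
\cA&=i\xi M+a,& \|z\|_\tau^2&=\tau|z|_M^2+\|z\|_X^2,\\
\cA_h&=i\xi M_h+a,& \|z\|_{\tau,h}^2&=\tau|z|_{M_h}^2+\|z\|_X^2\le\|z\|_\tau^2 .
\end{align*}
Then $|\cA(v,z)|\le\|v\|_\tau\|z\|_\tau$ and $\|z\|_\tau^2\le C|\cA(z,\bar z)|$. The same holds for $\cA_h$ and $\|\cdot\|_{\tau,h}$. For $g\in X'$ define $Rg\in X$ and $R_hg\in X_h$ by
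\[
\cA(Rg,z)=\langle g,z\rangle\quad\forall z\in X,\qquad \cA_h(R_hg,z)=\langle g,z\rangle\quad\forall z\in X_h .
\]
The kernel of $G_\mu$ has Fourier transform $(1+i\xi\mu)^{-1}$. So, after extension of the data by zero, $G$ and $G_h$ are the Fourier multipliers with symbols $R=R(\xi)$ and $R_h=R_h(\xi)$. Set
\[
\cE(v)=\inf_{v_h\in X_h}\|v-v_h\|_\tau+\tau^{1/2}|v|_D .
\]
By \eqref{eq:SZ},
\begin{equation}\label{eq:E}
\cE(v)\le Ch^s\|v\|_{1+s}+\tau^{1/2}|v|_D\qquad\text{if }\tau\le h^{-2}.
\end{equation}

\begin{lemma}\label{lem:strang}
Suppose that $\|z\|_\tau\le C\|z\|_{\tau,h}$ on $X$. Then, for $g,\ell\in X'$,
\[
\|(R-R_h)g\|_\tau\le C\cE(Rg),\qquad |\langle\ell,(R-R_h)g\rangle|\le C\cE(Rg)\,\cE(R\ell).
\]
\end{lemma}
\begin{proof}
Let $v=Rg$ and $v_h=R_hg$. Then $\cA_h(v-v_h,z)=-i\xi D(v,z)$ for $z\in X_h$. For $\tilde v\in X_h$ and $\chi=\tilde v-v_h$ it follows that
\[
\|\chi\|_\tau^2\le C|\cA_h(\chi,\bar\chi)|\le C\bigl(\|v-\tilde v\|_\tau+\tau^{1/2}|v|_D\bigr)\|\chi\|_\tau .
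\]
This proves the first bound, and with it $\tau^{1/2}|v_h|_D\le C\cE(v)$. With $z=R\ell$ and $z_h=R_h\ell$, the second bound follows from the identity
\[
\langle\ell,v-v_h\rangle=\cA(v-v_h,z-z_h)-i\xi D(v_h,z_h).\qedhere
\]
\end{proof}

We will also use
\begin{equation}\label{eq:trace}
|a(v,z)|\le C\|v\|_{1+s}\|z\|^{s/2}\|z\|_X^{1-s/2},\qquad v\in X\cap H^{1+s},\ z\in X .
\end{equation}
To see this, consider the functional $\phi\mapsto(\phi,\partial_iz)$. Its norm on $L^2$ is at most $\|z\|_1$. Its norm on $H^1$ is at most $C\|z\|^{1/2}\|z\|_1^{1/2}$, by integration by parts and the trace inequality $\|z\|_{L^2(\partial\Omega)}^2\le C\|z\|\|z\|_1$. Interpolation to $H^s$ gives \eqref{eq:trace}.

In the next lemma, $\|\cdot\|_I$ is the $L^2(0,T)$ norm, and $\varpi(t)=t-t_{n-1}$ on $I_n$.

\begin{lemma}\label{lem:scalar}
Let $\mu\ge0$, $g\in L^2(0,T)$, and $v=G_\mu g$. Let $v_k=v^n$ on $I_n$, where $v^0=0$ and $\mu(v^n-v^{n-1})+k_nv^n=\int_{I_n}g$.
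\begin{enumerate}
\item[(a)] If $v\in H^1(0,T)$, then $\mu\max_n|v(t_n)-v^n|^2+\|v-v_k\|_I^2\le C\|\varpi\dot v\|_I^2$.
\item[(b)] $\|v-v_k\|_I\le C\min(1,\Delta t/\mu)\|g\|_I$. If $g$ is constant, then also $\|v-v_k\|_I^2\le C\min(\mu,\Delta t^2/\mu)g^2$.
\item[(c)] Let $g\in H^1(0,T)$. Let $\omega_1\in H^1(0,T)$ be concave and nondecreasing with $\omega_1(0)=0$, and let $\omega_2\ge0$ be bounded and nonincreasing. Then
\[
\|\omega_1\omega_2\dot v\|_I\le\|\omega_1\omega_2\dot g\|_I+2\|\dot\omega_1\omega_2g\|_I .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The errors $v(t_n)-v^n$ satisfy the same recursion as $v^n$, with $g$ replaced by $v(t_n)-v$ on $I_n$. The energy estimate therefore bounds the left side by $C\sum_n\int_{I_n}|v-v(t_n)|^2$. Integration by parts gives
\[
\int_{I_n}|v-v(t_n)|^2=-2\int_{I_n}\varpi\dot v\,(v-v(t_n)),
\]
so this integral is at most $4\int_{I_n}|\varpi\dot v|^2$.

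(b) We have $\|v\|_I,\|v_k\|_I\le\|g\|_I$, and hence $\mu\|\dot v\|_I\le2\|g\|_I$ if $\mu>0$. Together with (a), this proves the first claim. For constant $g$ and $\mu>0$ we have $\|\dot v\|_I^2\le g^2/(2\mu)$. The energy estimates for the homogeneous equations give $\|v-g\|_I^2,\|v_k-g\|_I^2\le\mu g^2/2$. This proves the second claim, which is trivial for $\mu=0$.

(c) Differentiating the equation gives, for $\omega=\omega_1$,
\begin{equation}\label{eq:comm}
\omega\dot v=G_\mu\bigl(\omega\dot g+\dot\omega(g-v)\bigr).
\end{equation}
This also holds for $\mu=0$. If $\chi\ge0$ is nonincreasing, then $\chi|G_\mu\phi|\le G_\mu(\chi|\phi|)$, so $\|\chi G_\mu\phi\|_I\le\|\chi\phi\|_I$. Apply this to \eqref{eq:comm} with $\chi=\omega_2$, and to $v=G_\mu g$ with $\chi=\dot\omega_1\omega_2$.
\end{proof}

\begin{lemma}\label{lem:rough}
Put $\delta=h^{2s}+\Delta t$ and $\sigma_\delta=\sigma+\delta$. For $g\in L^2H$ and $y_0\in X\cap H^{1+s}$,
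\[
\|(G-G_{hk})(g+Ay_0)\|_{L^2H}\le C\frac{\delta}{\sigma_\delta}\bigl(\|g\|_{L^2H}+\|y_0\|_{1+s}\bigr).
\]
\end{lemma}
\begin{proof}
Note that $\sigma_\delta\le C$. By \eqref{eq:M}, \eqref{eq:D}, and Poincar\'e's inequality,
\begin{equation}\label{eq:key}
\sigma_\delta\|z\|^2\le C\bigl(|z|_{M_h}^2+\delta\|z\|_X^2\bigr)\qquad\forall z\in X .
\end{equation}

\emph{Low frequencies.} Let $\tau\le1/\delta$. By \eqref{eq:D}, Lemma~\ref{lem:strang} applies, and \eqref{eq:key} gives $\|z\|\le C(\tau\sigma_\delta)^{-1/2}\|z\|_\tau$. For $\ell\in H$, coercivity and \eqref{eq:trace} then yield
\[
\|R\ell\|_\tau\le C(\tau\sigma_\delta)^{-1/2}\|\ell\|,\qquad
\|RAy_0\|_\tau\le C(\tau\sigma_\delta)^{-s/4}\|y_0\|_{1+s}.
\]
For any functional $\phi$ we have $R\phi=A^{-1}\phi-i\xi A^{-1}MR\phi$. So \eqref{eq:E}, (R1), \eqref{eq:M}, and \eqref{eq:D} give
\[
\cE(R\phi)\le Ch^s\bigl(\|A^{-1}\phi\|_{1+s}+\tau^{1/2}\|R\phi\|_\tau\bigr).
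\]
We insert $\phi=\ell$ and $\phi=Ay_0$, and obtain from Lemma~\ref{lem:strang}
\[
\|(R-R_h)\ell\|\le C\frac{\delta}{\sigma_\delta}\|\ell\|,\qquad
\|(R-R_h)Ay_0\|\le C\frac{\delta}{\sigma_\delta}\tau^{1/2-s/4}\|y_0\|_{1+s}.
\]

\emph{High frequencies.} For $\tau>1/\delta$, \eqref{eq:key} gives $\|z\|^2\le C(\delta/\sigma_\delta)\|z\|_{\tau,h}^2$. By coercivity,
\[
\|R\ell\|+\|R_h\ell\|\le C\frac\delta{\sigma_\delta}\|\ell\|,\qquad
\|RAy_0\|+\|R_hAy_0\|\le C\Bigl(\frac\delta{\sigma_\delta}\Bigr)^{1/2}\|y_0\|_X .
\]
The Fourier transform of the indicator of $(0,T)$ is bounded by $C/\tau$. Also $\int\tau^{-1-s/2}d\xi\le C$ and $\int_{\tau>1/\delta}\tau^{-2}d\xi\le2\delta$. Plancherel's theorem now proves the claim with $G-G_h$ in place of $G-G_{hk}$.

\emph{Time error.} In the discrete eigenbasis, with eigenvalues $\mu_j$, \eqref{eq:key} and its dual form read
\[
\|z\|^2\le\frac C{\sigma_\delta}\sum_j(\mu_j+\delta)z_j^2\quad(z\in X_h),\qquad
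\sum_j\frac{\ell_j^2}{\mu_j+\delta}\le\frac C{\sigma_\delta}\|\ell\|^2\quad(\ell\in H).
\]
By Lemma~\ref{lem:scalar}(b), the $j$th coefficient of $(G_h-G_{hk})g$ has norm at most $C\delta(\mu_j+\delta)^{-1}\|g_j\|_I$. Hence $\|(G_h-G_{hk})g\|_{L^2H}\le C\delta\sigma_\delta^{-1}\|g\|_{L^2H}$. Since $(\mu+\delta)\min(\mu,\Delta t^2/\mu)\le2\delta^2$, the same lemma gives $\|(G_h-G_{hk})Ay_0\|_{L^2H}\le C\delta\sigma_\delta^{-1/2}\|y_0\|_X$.
\end{proof}

\subsection{Estimates uniform in the storage matrix}
In this subsection we assume (R2), and constants may depend on $K$ from \eqref{eq:K}. We show that at high frequencies $Rg$ is close to the subspace
\[
X_0=\{z\in X:c\cdot z=0\}=\{\zeta e:\zeta\in Q\cap\Psi\}.
\]
For $v\in X_0$ we have $Lv=0$, and therefore
\begin{equation}\label{eq:X0}
\cA(v,z)=\cA_h(v,z)=i\xi(\bS v,z)+a(v,z)\qquad\forall z\in X.
\end{equation}
For $g\in H$ let $R^0g\in X_0$ solve $\cA(R^0g,z)=(g,z)$ for all $z\in X_0$. Then $R^0g=\zeta e$ with $(i\xi\sigma+A_0)\zeta=e\cdot g$. The spectral theorem bounds $\|A_0\zeta\|$ and $|\xi|\sigma\|\zeta\|$ by $\|g\|$. By (R2) and \eqref{eq:K},
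\begin{equation}\label{eq:R0}
\|R^0g\|_{1+s}+\tau\sigma\|R^0g\|+\tau\|\bS R^0g\|\le C\|g\| .
\end{equation}

\begin{lemma}\label{lem:limit}
For $g\in H$ and $z\in X$,
\begin{equation}\label{eq:res}
|(g,z)-\cA(R^0g,z)|\le C\|g\|\,\|c\cdot z\|^{s/2}\|z\|_X^{1-s/2}.
\end{equation}
Consequently, $\|(R-R^0)g\|_\tau\le C\tau^{-s/4}\|g\|$.
\end{lemma}
\begin{proof}
It suffices to consider real $z=(q,\psi)$. Let $\zeta$ be the pointwise median of $0$, $q/e_1$, and $\psi/e_2$. Since $\zeta$ is formed by maxima and minima, $\|\zeta\|_1\le C\|z\|_X$. Its trace vanishes wherever that of $q$ or $\psi$ does, so $\zeta e\in X_0$. Moreover, $\zeta$ lies between $q/e_1$ and $\psi/e_2$, whose difference is a fixed multiple of $c\cdot z$. Thus $z'=z-\zeta e$ satisfies
\[
\|z'\|\le C\|c\cdot z\|,\qquad \|z'\|_X\le C\|z\|_X .
\]
The residual in \eqref{eq:res} vanishes on $X_0$. By \eqref{eq:X0} it therefore equals
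\[
(g,z')-i\xi(\bS R^0g,z')-a(R^0g,z'),
\]
and \eqref{eq:res} follows from \eqref{eq:R0} and \eqref{eq:trace}. Finally, take for $z$ the complex conjugate of $(R-R^0)g$, and use coercivity and $\|c\cdot z\|\le C\tau^{-1/2}\|z\|_\tau$.
\end{proof}

\begin{lemma}\label{lem:resolvent}
Let $\nu=s-s^2/2$ and $\tau_h=\min(\tau,h^{-2})$. For $g\in H$ and all $\xi\in\mathbb R$,
\[
\|(R-R_h)g\|_{\tau,h}\le Ch^s\tau_h^{\nu/2}\|g\|,\qquad
\|(R-R_h)g\|\le Ch^{2s}\tau_h^{\nu}\|g\| .
\]
\end{lemma}
\begin{proof}
Let $\|g\|=1$, and note that $\nu\ge s/2$. By (R2) and \eqref{eq:M},
\begin{equation}\label{eq:D2}
|z|_D\le Ch^s|z|_M^{1-s}\|z\|_X^s\qquad\forall z\in X.
\end{equation}
Since $M=M_h+D$, Young's inequality gives
\begin{equation}\label{eq:verf}
|z|_M^2\le2|z|_{M_h}^2+Ch^2\|z\|_X^2 .
\end{equation}

\emph{The case $\tau\le h^{-2}$.} By \eqref{eq:verf}, Lemma~\ref{lem:strang} applies. Let $v=Rg$ and $v'=v-R^0g$. Lemma~\ref{lem:limit} and \eqref{eq:R0} give
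\[
\|Av\|\le1+\tau\|\bS R^0g\|+C\tau|v'|_M\le C\tau^{1/2-s/4}.
\]
As $\|Av\|_{X'}=\|v\|_X\le C$, (R2) yields $\|v\|_{1+s}\le C\tau^{\nu/2}$. By \eqref{eq:D2},
\[
\tau^{1/2}|v|_D=\tau^{1/2}|v'|_D\le Ch^s\tau^{s/2}\|v'\|_\tau\le Ch^s\tau^{s/4}.
\]
So $\cE(Rg)\le Ch^s\tau^{\nu/2}$ by \eqref{eq:E}, and Lemma~\ref{lem:strang} gives both bounds.

\emph{The case $\tau>h^{-2}$.} Let $R_h^0g$ be the Galerkin approximation of $R^0g$ in $X_0\cap X_h$. On $X_0$ we have $\|z\|_\tau^2=\tau\sigma\|z\|^2+\|z\|_X^2$. C\'ea's lemma gives
\[
\|(R^0-R_h^0)g\|_\tau\le Ch^s.
\]
Indeed, if $\tau\sigma\le h^{-2}$, use \eqref{eq:SZ} in $Q\cap\Psi$ and \eqref{eq:R0}. Otherwise compare with zero, since $\|R^0g\|_\tau^2\le C\|R^0g\|\le Ch^2$. Lemma~\ref{lem:limit} now gives $\|(R-R_h^0)g\|_\tau\le Ch^{s/2}$.

Next let $v=(R_h-R_h^0)g\in X_h$. By \eqref{eq:X0},
\[
\cA_h(v,\bar v)=(g,\bar v)-\cA(R^0g,\bar v)+\cA_h((R^0-R_h^0)g,\bar v).
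\]
By \eqref{eq:verf}, $\|c\cdot v\|\le Ch\|v\|_{\tau,h}$. Hence \eqref{eq:res} implies $\|v\|_{\tau,h}\le Ch^{s/2}$.

For $\ell\in H$, symmetry and Galerkin orthogonality on $X_0\cap X_h$ give
\begin{align*}
(\ell,(R-R_h^0)g)&=\cA\bigl((R-R_h^0)g,(R-R_h^0)\ell\bigr),\\
(\ell,(R_h-R_h^0)g)&=\cA_h\bigl((R_h-R_h^0)g,(R_h-R_h^0)\ell\bigr).
\end{align*}
Both are bounded by $Ch^s\|\ell\|$. Thus $\|(R-R_h)g\|_{\tau,h}\le Ch^{s/2}$ and $\|(R-R_h)g\|\le Ch^s$. This suffices because $h^{s/2}\le h^{s-\nu}$.
\end{proof}

Since $\nu\le1/2$, the growth in $\tau$ costs at most half a time derivative. We now prove that the optimal control has this much regularity. The usual bootstrap argument is not available, because $G$ does not smooth in time when $\sigma=0$.

\begin{lemma}\label{lem:Linf}
For $g\in L^\infty H$ we have $\|Gg\|_{L^\infty X}\le C\|g\|_{L^\infty H}$.
\end{lemma}
\begin{proof}
Let $P_l$ be the orthogonal projection in $X$ onto the span of the $\varphi_j$ with $2^{-l-1}<\mu_j\le2^{-l}$. Only integers $l\ge l_0$ occur, with $l_0$ fixed. Let $\xi=2^l$ and $\ell\in H$. The coefficients of $(R(\xi)-R(2\xi))\ell$ are those of $A^{-1}\ell$ multiplied by
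\[
\frac{i\xi\mu_j}{(1+i\xi\mu_j)(1+2i\xi\mu_j)}.
\]
On the range of $P_l$ this factor has modulus at least $1/7$. The spectral theorem for $A_0$ gives
\begin{align*}
\|(R^0(\xi)-R^0(2\xi))\ell\|_X&\le\sup_{r\in\operatorname{spec}A_0}\frac{\xi\sigma\sqrt r}{r^2+\xi^2\sigma^2}\,\|\ell\|\\
&\le C\min\bigl(\xi\sigma,(\xi\sigma)^{-1/2}\bigr)\|\ell\|,
\end{align*}
where the minimum is $0$ if $\sigma=0$. With Lemma~\ref{lem:limit} we obtain
\[
\|P_lA^{-1}\ell\|_X\le b_l\|\ell\|,\qquad b_l=C\bigl(2^{-ls/4}+\min(2^l\sigma,(2^l\sigma)^{-1/2})\bigr).
\]
The sum $\sum_{l\ge l_0}b_l$ is bounded independently of $\sigma$.

On the range of $P_l$, the kernels of the $G_{\mu_j}$ are bounded by $2^{l+1}\exp(-2^lt)$, which has integral $2$. Hence $\|P_lGg(t)\|_X\le2b_l\|g\|_{L^\infty H}$. The component of $Gg(t)$ belonging to $\mu_j=0$ is an orthogonal projection of $A^{-1}g(t)$. Summing proves the claim.
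\end{proof}

Let $\cZ$ be the space of functions $g\in L^\infty H\cap H^1_{\rm loc}(0,T;H)$ with finite norm
\[
\|g\|_{\cZ}=\|g\|_{L^\infty H}+[g],\qquad
[g]=\sup\bigl\{\|\omega\dot g\|_{L^2H}:\omega\in C_c^\infty(0,T),\ \|\dot\omega\|_I\le1\bigr\}.
\]
It contains $H^1H$. By density and Fatou's lemma,
\begin{equation}\label{eq:Z}
\|\omega\dot g\|_{L^2H}\le[g]\,\|\dot\omega\|_I\qquad\forall\omega\in H_0^1(0,T).
\end{equation}
The optimal state and adjoint are $y=y_0+Gg_y$ and $\rho=G^*g_\rho$, where
\begin{equation}\label{eq:rhs}
g_y=-L^*\bff-\bar m-Ay_0,\qquad g_\rho=-B^*W(\bx-\bx_C).
\end{equation}

\begin{lemma}\label{lem:timereg}
Let $\bff$ and $\bx_C$ be in $H^1(0,T;L^2)$, and let $Ay_0\in H$. Then
\[
\|\bar m\|_{\cZ}+\|g_y\|_{\cZ}+\|g_\rho\|_{\cZ}+\|y\|_{L^\infty X}\le C .
\]
\end{lemma}
\begin{proof}
Let $\omega\in C_c^\infty(0,T)$ with $\|\dot\omega\|_I\le1$, so that $|\omega|\le\sqrt T$. For $g\in\cZ$, identity \eqref{eq:comm} holds for each coefficient. Hence $Gg\in H^1_{\rm loc}(0,T;X)$ and
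\[
\omega\,\partial_tGg-G(\omega\dot g)=G\bigl(\dot\omega(g-AGg)\bigr).
\]
By \eqref{eq:stab} and Lemma~\ref{lem:Linf},
\begin{equation}\label{eq:comm2}
\|\omega\,\partial_tGg-G(\omega\dot g)\|_{L^2X}\le C\|g\|_{L^\infty H}.
\end{equation}
The same holds for $G^*$.

Let $m\in\mathcal M_{ad}\cap\cZ$. The box constraints give $\|m\|_{L^\infty H}\le C$. By \eqref{eq:state} and Lemma~\ref{lem:Linf}, $\bx[m]$ is bounded in $L^\infty(\bV\times X)$. Applying \eqref{eq:comm2} first to \eqref{eq:state} and then to \eqref{eq:adj}, we find
\begin{equation}\label{eq:comm3}
\|\omega\,\partial_t\bx[m]+BG(\omega\dot m)\|_{L^2Y}+\|\omega\,\partial_t\rho[m]-\mathcal K(\omega\dot m)\|_{L^2H}\le C_1,
\end{equation}
with $C_1$ independent of $m$ and $\omega$.

Let $\vartheta=\|\gamma+\mathcal K\|^{-1}$, with the operator norm on $L^2H$. Since $\gamma+\mathcal K$ is self-adjoint and at least $\gamma_0$,
\[
\|I-\vartheta(\gamma+\mathcal K)\|\le1-\vartheta\gamma_0<1.
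\]
The projected gradient iteration $m^{i+1}=\mathcal P(m^i-\vartheta j'(m^i))$ is therefore a contraction in $L^2H$. By \eqref{eq:vi} it converges to $\bar m$. Start it from a constant admissible control. The map $\mathcal P$ is nonexpansive on $H$ and independent of time, so $\|\partial_t\mathcal Pg(t)\|\le\|\dot g(t)\|$ almost everywhere. By induction and \eqref{eq:comm3}, $m^i\in\mathcal M_{ad}\cap\cZ$ and
\[
[m^{i+1}]\le(1-\vartheta\gamma_0)[m^i]+\vartheta C_1 .
\]
Thus $[m^i]\le C_1/\gamma_0$ for all $i$. Weak lower semicontinuity gives $\bar m\in\cZ$ with the same bound. The remaining bounds follow from \eqref{eq:rhs} and \eqref{eq:comm3} with $m=\bar m$.
\end{proof}

Put $\Delta_*=\Delta t$ for graded grids and $\Delta_*=\Delta t^{1/2}$ for arbitrary grids. In the graded case constants may depend on $\beta$ and $C_g$.

\begin{lemma}\label{lem:uniform}
For $g\in\cZ$,
\begin{align*}
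\|(G-G_{hk})g\|_{L^2H}&\le C(\Lambda_hh^{2s}+\Delta_*)\|g\|_{\cZ},\\
\tn{(G-G_{hk})g}&\le C(h^s+\Delta_*)\|g\|_{\cZ}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\|g\|_{\cZ}=1$.

\emph{Space error.} For $0<\varepsilon<T/4$, \eqref{eq:Z} with $\omega=\min(t,T-t,\varepsilon)$ gives $\int_\varepsilon^{T-\varepsilon}\|\dot g\|^2dt\le2/\varepsilon$. We use this on $(\varepsilon,T-2\varepsilon)$ and the $L^\infty$ bound elsewhere. The extension of $g$ by zero then satisfies
\[
\int_{\mathbb R}\|g(t+\varepsilon)-g(t)\|^2dt\le C\varepsilon .
\]
For $\varepsilon\ge T/4$ this bound is trivial. Taking $\varepsilon=2^{-l}$ and applying Plancherel's theorem, we get
\[
\int_{2^l\le\tau<2^{l+1}}\|\hat g(\xi)\|^2d\xi\le C2^{-l},\qquad l\ge0,
\]
where the case $l=0$ uses only $\|g\|_{L^2H}\le C$. Now $2\nu=1-(1-s)^2\le1$, with equality only for $s=1$. Lemma~\ref{lem:resolvent} therefore gives
\begin{align*}
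\|(G-G_h)g\|_{L^2H}^2&\le Ch^{4s}\sum_{l\ge0}\min(2^l,h^{-2})^{2\nu}2^{-l}\le C\Lambda_h^2h^{4s},\\
\|(G-G_h)g\|_{L^2X}^2&\le Ch^{2s}\sum_{l\ge0}2^{l(\nu-1)}\le Ch^{2s}.
\end{align*}
By Fourier inversion and the Cauchy--Schwarz inequality on each dyadic block,
\[
\sup_t|(G-G_h)g(t)|_{M_h}\le Ch^s\int\tau^{(\nu-1)/2}\|\hat g\|\,d\xi\le Ch^s\sum_{l\ge0}2^{l(\nu-1)/2}\le Ch^s .
\]

\emph{Time error.} For an arbitrary grid choose
\[
\varepsilon=\tfrac12\Delta t,\quad \omega_1=\min(t,\Delta t),\quad \omega_2=1,\quad \omega=\min(t,T-t,\Delta t).
\]
For a graded grid choose
\[
\varepsilon=\tfrac{\Delta t^2}{2T},\quad \omega_1=\Delta t\,t^\beta,\quad \omega_2=(T-t+\varepsilon)^\beta,\quad \omega=\Delta t\,t^\beta(T-t)^\beta .
\]
In both cases $\omega\in H_0^1(0,T)$, and
\begin{gather*}
\varepsilon^{1/2}+\|\dot\omega\|_I+\|\dot\omega_1\omega_2\|_I\le C\Delta_*,\\
\omega_1\omega_2\le2\omega\ \text{ on }(\varepsilon,T-\varepsilon),\qquad \varpi\le C\omega_1\omega_2\ \text{ on }(0,T).
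\end{gather*}
The first line uses $\beta>1/2$. Only the last inequality for graded grids needs an argument. By \eqref{eq:graded} and Young's inequality,
\[
k_n\le\tfrac12(T-t_{n-1})+C\Delta t^{1/(1-\beta)}\le\tfrac12(T-t_{n-1})+C\varepsilon .
\]
For $t\in I_n$ we have $T-t_{n-1}\le T-t+k_n$, and so $T-t_{n-1}\le C(T-t+\varepsilon)$. Also $\varpi(t)\le k_nt/t_n\le k_n(t/t_n)^\beta$. Inserting \eqref{eq:graded} proves the inequality.

Let $g_\varepsilon\in H^1H$ equal $g$ on $[\varepsilon,T-\varepsilon]$ and be constant on each of the two remaining intervals. Then $\|g-g_\varepsilon\|_{L^2H}\le C\varepsilon^{1/2}$. Apply \eqref{eq:dstab} to $g-g_\varepsilon$. Apply Lemma~\ref{lem:scalar}(a) and (c) to each discrete coefficient of $g_\varepsilon$, and sum the squares. By \eqref{eq:Z}, the result is
\[
\tn{(G_h-G_{hk})g}\le C\bigl(\varepsilon^{1/2}+\|\omega\dot g\|_{L^2H}+\|\dot\omega_1\omega_2\|_I\bigr)\le C\Delta_* .\qedhere
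\]
\end{proof}

\subsection{Estimates for variational discretization of controls}
We return to the standing assumption (R1), and keep the notation $\delta=h^{2s}+\Delta t$.

\begin{lemma}\label{lem:reduce}
Let $\bu_0\in\bV\cap H^{1+s}$ and $y_0\in X\cap H^{1+s}$. With $g_y,g_\rho$ from \eqref{eq:rhs},
\[
\Err_0\le C\eta,\qquad \eta:=\delta+\|(G-G_{hk})g_y\|_{L^2H}+\|(G^*-G_{hk}^*)g_\rho\|_{L^2H}.
\]
If $y\in L^\infty X$, then also
\begin{equation}\label{eq:Err1}
\Err_1\le C\bigl(h^s(1+\|y\|_{L^\infty X})+\Delta t+\tn{y-y_h}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For any control $m$, \eqref{eq:state} and \eqref{eq:dstate} give
\begin{equation}\label{eq:ey}
y-y_h[m]=(y_0-\Pi_hy_0)+(G-G_{hk})g_y+G_{hk}\bigl(m-\bar m-(L-L_h)^*\bff\bigr),
\end{equation}
and, on $I_n$,
\begin{equation}\label{eq:eu}
\begin{aligned}
\bu-\bu_h[m]={}&(\bU-\Pu\bU)+\Pu(\bU-\bU(t_n))-L_h(y_0-\Pi_hy_0)\\
&+(L-L_h)y+L_h(y-y_h[m]).
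\end{aligned}
\end{equation}
For the adjoint,
\begin{equation}\label{eq:er}
\begin{aligned}
\rho-\rho_h[m]={}&(G^*-G_{hk}^*)g_\rho-G_{hk}^*(B-B_h)^*W(\bx-\bx_C)\\
&-G_{hk}^*B_h^*W(\bx-\bx_h[m]).
\end{aligned}
\end{equation}
By (R1), $\bU$ is bounded in $L^\infty H^{1+s}\cap H^1\bV$. By \eqref{eq:SZ} and \eqref{eq:AN}, $\bU-\Pu\bU$ and $y_0-\Pi_hy_0$ are $\mathcal O(h^s)$ in $H^1$ and $\mathcal O(h^{2s})$ in $L^2$. By \eqref{eq:D}, $(L-L_h)^*$ and $(B-B_h)^*$ map $L^2$ to $X'$ with norm $\mathcal O(h^{2s})$. With \eqref{eq:stab} and \eqref{eq:dstab}, the three identities give
\begin{equation}\label{eq:fixed}
\|\bx-\bx_h[m]\|_{L^2Y}+\|\rho-\rho_h[m]\|_{L^2H}\le C\bigl(\eta+\|m-\bar m\|_{L^2H}\bigr).
\end{equation}
Strong convexity of $j_h$ and the two variational inequalities yield
\begin{align*}
\gamma_0\|\bar m-m_h\|_{L^2H}^2&\le(j_h'(\bar m)-j_h'(m_h),\bar m-m_h)_{L^2H}\\
&\le(\rho_h[\bar m]-\rho,\bar m-m_h)_{L^2H}.
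\end{align*}
So \eqref{eq:fixed} with $m=\bar m$ bounds the control error. Then \eqref{eq:fixed} with $m=m_h$ bounds the errors of $\bx$ and $\rho$. Subtracting the formulas for $\bw$ and $\bw_h$ as in \eqref{eq:eu} gives
\[
\|\bw-\bw_h\|_{L^2L^2}\le C\bigl(\delta+\|\rho-\rho_h\|_{L^2H}+\|\bu-\bu_h\|_{L^2L^2}\bigr).
\]
Finally, \eqref{eq:Err1} follows from \eqref{eq:eu} in the norm of $\bV$. Here we use $\|L_hz\|_{\bV}\le|z|_{M_h}$ and $|y(t)|_D\le Ch^s\|y\|_{L^\infty X}$. The latter holds for every $t$ because $Ly$ is continuous.
\end{proof}

\begin{theorem}\label{thm:rough}
Let $\bS\ge0$ and assume {\rm(R1)}. Let $\bff$ and $\bx_C$ be in $L^2(0,T;L^2)$, and let $\bu_0\in\bV\cap H^{1+s}$ and $y_0\in X\cap H^{1+s}$.
\begin{enumerate}
\item[(i)] On every time grid,
\[
\Err_0\le C\,\frac{h^{2s}+\Delta t}{\sigma+h^{2s}+\Delta t}.
\]
\item[(ii)] If $\sigma>0$ and $y\in H^1X$, then $\Err_1\le C(h^s+\Delta t)$, where $C$ also depends on $\sigma$ and $\|y\|_{H^1X}$. For $\sigma>0$, the condition $y\in H^1X$ holds whenever $\bff\in H^1(0,T;L^2)$ and $Ay_0\in H$.
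\end{enumerate}
\end{theorem}
\begin{proof}
(i) The functions $g_y+Ay_0$ and $g_\rho$ are bounded in $L^2H$. Combine Lemma~\ref{lem:reduce} with Lemma~\ref{lem:rough} and its time-reversed version.

(ii) Let $\chi$ be the step function with values $\Pi_hy(t_n)-y_h^n$. Subtracting the reduced equations shows that $\chi=G_{hk}\ell$, where on $I_n$
\begin{align*}
\langle\ell,z\rangle={}&M_h(\Pi_h\dot y-\dot y,z)-D(\dot y,z)+a(y(t_n)-y,z)\\
&-(\bff,(L-L_h)z)-(\bar m-m_h,z).
\end{align*}
By \eqref{eq:AN}, \eqref{eq:D}, and (i), $\|\ell\|_{L^2X'}\le C(h^s+\Delta t)$. So $\tn\chi\le C(h^s+\Delta t)$. Since $Ay=-L^*\bff-\bar m-M\dot y\in L^2H$, (R1) gives $y\in L^2H^{1+s}$. Hence
\[
\|y-\Pi_hy\|_{L^2X}+\max_n\|y(t_n)-\Pi_hy(t_n)\|\le Ch^s .
\]
Replacing $\Pi_hy$ by $\Pi_hy(t_n)$ on each $I_n$ costs $C\Delta t$ in $L^2X$. Now \eqref{eq:Err1} proves the estimate.

For the last assertion, \eqref{eq:M} shows that all $\mu_j$ are positive and that $\sum_jg_j^2/\mu_j\le C\sigma^{-1}\|g\|^2$ for $g\in H$. Therefore
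\[
\sigma\|\partial_tGg\|_{L^2H}^2\le C\sum_j\mu_j\|\partial_tG_{\mu_j}g_j\|_I^2\le C\sum_j\frac{\|g_j\|_I^2}{\mu_j}\le\frac C\sigma\|g\|_{L^2H}^2 .
\]
The same holds for $G^*$, so $\rho$, $\bar m$, and $g_y$ belong to $H^1H$. With $g=g_y$, the coefficients of $\dot y$ are $g_j(0)\mu_j^{-1}\exp(-t/\mu_j)+G_{\mu_j}\dot g_j$. Their squared $L^2(0,T)$ norms are summable, so $y\in H^1X$.
\end{proof}

\begin{remark}
Under the inf-sup condition of \cite{Lee} and $\sigma>0$, the seminorm $|\cdot|_{M_h}$ is equivalent to $\|\cdot\|$ on $X_h$ \cite[Lemma 4.1]{Lee}. The proof of (ii) then also gives $\max_n\|y(t_n)-y_h^n\|\le C(h^s+\Delta t)$. We do not claim this particular bound without the inf-sup condition. By linearity and the energy estimate, other discrete initial values add only $C(\|\bu_h^0-\Pu\bu_0\|_{\bV}+\|y_h^0-\Pi_hy_0\|)$ to our bounds. Thus, given (R1), Theorem~\ref{thm:rough} contains the estimates of \cite[Theorems 4.5 and 4.6]{Lee}.
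\end{remark}

\begin{corollary}\label{cor:lambda}
In Theorem~\ref{thm:rough}, let $\bS$ be fixed and positive definite. Let the material be isotropic, with fixed shear modulus and Lam\'e parameter $\lambda\ge1$. Suppose that the data norms, including $\|\bu_0\|_{\bV}$, are bounded independently of $\lambda$, and that
\[
\|E\bff\|_{1+s}\le C\|\bff\|,\qquad \lambda\|Lz\|_{1+s}\le C\|z\|_X
\]
for all $\bff\in L^2(\Omega)^d$ and $z\in X$, uniformly in $\lambda$. Then, with $C$ depending on $\bS$ but not on $\lambda$,
\[
\|\bar m-m_h\|_{L^2H}+\|y-y_h\|_{L^2H}+\|\rho-\rho_h\|_{L^2H}\le C(h^{2s}+\Delta t).
\]
\end{corollary}
\begin{proof}
We have $\|\bv\|_1\le C\|\bv\|_{\bV}\le C\lambda^{1/2}\|\bv\|_1$. Thus the approximation estimate in $\bV$ and the first inequality of \eqref{eq:AN} each lose a factor $\lambda^{1/2}$. The assumption on $L$ compensates for both, so \eqref{eq:D} is uniform in $\lambda$. So is \eqref{eq:M}, because $\bS$ is positive definite. Hence Lemma~\ref{lem:rough} is uniform.

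In \eqref{eq:ey}--\eqref{eq:er}, the only term without a uniform bound of the required order is $\boldsymbol d=\bU-\Pu\bU$. It satisfies $\|\boldsymbol d\|\le C\min(1,\lambda h^{2s})$. It does not enter \eqref{eq:ey}, and it enters \eqref{eq:er} only through $L_h^*\boldsymbol d$. For $z\in X$,
\[
|(\boldsymbol d,L_hz)|\le\|\boldsymbol d\|\,\|Lz\|+\|\boldsymbol d\|\,\|(L-L_h)z\|\le Ch^{2s}\|z\|_X .
\]
So \eqref{eq:fixed} holds uniformly for $y$ and $\rho$, and the proof of Lemma~\ref{lem:reduce} gives the claim.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\bS\ge0$ be arbitrary, and assume {\rm(R1)} and {\rm(R2)}. Let $\bff$ and $\bx_C$ be in $H^1(0,T;L^2)$, let $\bu_0\in\bV\cap H^{1+s}$, and let $y_0\in X$ satisfy $Ay_0\in H$. On graded time grids,
\[
\Err_0\le C(\Lambda_hh^{2s}+\Delta t),\qquad \Err_1\le C(h^s+\Delta t).
\]
On arbitrary time grids the same bounds hold with $\Delta t^{1/2}$ in place of $\Delta t$. The constants depend on $\bS$ only through an upper bound for $|\bS|$ and the number $K$ in \eqref{eq:K}. In the graded case they also depend on $\beta$ and $C_g$.
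\end{theorem}
\begin{proof}
By (R1), $y_0\in H^{1+s}$. By Lemma~\ref{lem:timereg}, $g_y$ and $g_\rho$ are bounded in $\cZ$. The space $\cZ$ and condition \eqref{eq:graded} are invariant under time reversal, so Lemma~\ref{lem:uniform} applies to the state and to the adjoint. Lemma~\ref{lem:reduce} gives $\Err_0\le C(\Lambda_hh^{2s}+\Delta_*)$.

Next take $m=m_h$ in \eqref{eq:ey}. Lemma~\ref{lem:uniform}, \eqref{eq:dstab}, the control estimate just proved, and $\Lambda_hh^{2s}\le Ch^s$ give $\tn{y-y_h}\le C(h^s+\Delta_*)$. Since $\|y\|_{L^\infty X}\le C$ by Lemma~\ref{lem:timereg}, \eqref{eq:Err1} completes the proof.
\end{proof}

\section{Sharpness examples}\label{sec:sharp}
Let $\alpha_p=\alpha_\theta=1$, $\Gamma_p=\Gamma_\theta=\partial\Omega$, and $\kappa_p=\kappa_\theta=\kappa I$. Choose $\kappa$ so that the first Dirichlet eigenvalue of $-\kappa\Delta$ is $1$, and let $\varphi$ be its eigenfunction with $\|\varphi\|_{L^\infty}=1$. Take $\bS=\sigma I$, so that \eqref{eq:K} holds with $K=1$. Let $W=I$ and $\gamma=4I$, and let the box be $[-1,1]^2$. Let $\bff,\bu_0,y_0,\bu_C$ vanish, and let $y_C=\psi(t)\varphi e$ with $|\psi|\le1$.

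\begin{proposition}\label{prop:sharp}
There is $c_0>0$, depending only on $\Omega$ and $T$, such that the following hold for all finite element spaces.
\begin{enumerate}
\item[(i)] On a uniform grid, for every $\sigma\ge0$ and $\psi(t)=\sin(2\pi t/\Delta t)$,
\[
\Err_0\ge c_0\,\frac{\Delta t}{\sigma+\Delta t}.
\]
\item[(ii)] On any grid, for $\psi=1$ and $\sigma=8k_N$, we have $\|\bar m-m_h\|_{L^2H}\ge c_0k_N^{1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the scalar system $v=\frac14G_\sigma r$, $r=G_\sigma^*(\psi-v)$. By contraction in $L^\infty(0,T)$ it has a unique bounded solution, with $|r|\le4/3$ and $|v|\le1/3$. Since $L(\varphi e)=0$, the functions
\[
\bu=0,\qquad y=v\varphi e,\qquad \rho=r\varphi e,\qquad \bar m=-\tfrac14r\varphi e
\]
satisfy \eqref{eq:state}, \eqref{eq:adj}, and \eqref{eq:vi}. So they form the optimal solution. Let $d(\cdot)$ denote the $L^2(0,T)$ distance to the step functions on the grid. As $m_h$ and $y_h$ are step functions,
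\[
\|\bar m-m_h\|_{L^2H}\ge\tfrac14\|\varphi\|\,d(r),\qquad \|y-y_h\|_{L^2H}\ge\|\varphi\|\,d(v).
\]

(i) Test $-\sigma\dot r+r+v=\psi$ with $\psi$, which vanishes at $0$ and $T$. Both $\psi$ and $\dot\psi$ are orthogonal to the step functions, so
\[
\|\psi\|_I^2=\int_0^T\bigl(\sigma r\dot\psi+(r+v)\psi\bigr)dt\le\Bigl(1+\frac{2\pi\sigma}{\Delta t}\Bigr)\bigl(d(r)+d(v)\bigr)\|\psi\|_I .
\]
The claim follows from $\|\psi\|_I^2=T/2$.

(ii) Here $r(T)=0$ and $\sigma\dot r=r+v-1$, so $\sigma|\dot r|\le8/3$. On $I_N$ this gives $|r|\le1/3$, and therefore $\dot r\le-1/(3\sigma)=-1/(24k_N)$. Hence $d(r)\ge(24k_N)^{-1}(k_N^3/12)^{1/2}$.
\end{proof}

By (i), the dependence on $\sigma$ and $\Delta t$ in Theorem~\ref{thm:rough}(i) is optimal over bounded sets of $L^2$ data. In particular, no rate holds over such sets when $\sigma=0$. By (ii), the exponent $1/2$ in Theorem~\ref{thm:uniform} is optimal on uniform grids, and a first-order bound that is uniform in $\sigma$ requires $k_N\le C\Delta t^2$.

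\section{Conclusions}
Under elliptic regularity and positive effective storage, the dG(0) scheme approximates the optimal control with order $h^{2s}+\Delta t$ for $L^2$ loads and targets and $H^{1+s}$ initial values. No discrete inf-sup condition is needed. Under (R2) and the stronger data assumptions of Theorem~\ref{thm:uniform}, graded grids retain this order for every semidefinite storage matrix, up to the factor $\Lambda_h$ when $s=1$. We have not determined whether that factor, or the dependence of the constant on $K$, is necessary.

\end{document}
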